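# The Exponent 4/3 for Fixed-Step Projection Methods with Memory on Monotone Variational Inequalities and Complementarity Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much a projection method can gain by storing its cutting half-spaces. The problems are monotone Lipschitz variational inequalities over polyhedra, such as those arising from the generalized linear complementarity problem (GLCP), with error bound constant κ. The methods generate cuts with a fixed step size and project the current iterate onto the newest cut, intersected with any closed convex set implied by the earlier cuts. With only recent cuts, the worst-case number of iterations for relative accuracy ε is of order κ² ln(1/ε). We give a randomized method of this type which, given κ, needs O(κ^{4/3} ln(1/ε)) iterations in expectation. We also construct monotone GLCPs, of dimension depending on κ and ε, on which no method of this type does better, however many cuts it stores.**

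***Index Terms*—GLCP, projection-type algorithm, memory half-space, error bound, linear convergence rate, lower bound.**

## I. INTRODUCTION

Given affine maps $f(x)=Mx+p$ and $g(x)=Nx+q$ from $R^n$ to $R^m$, and a polyhedral cone $K$ with dual cone $K^*$, the generalized linear complementarity problem (GLCP) asks for a point $x^*$ with

$$f(x^*)\in K,\qquad g(x^*)\in K^*,\qquad \langle f(x^*),g(x^*)\rangle=0. \tag{1.1}$$

Liu, Tang and Ren [1] treat it as a variational inequality for $F(x)=M^Tg(x)$ over the polyhedron $\Omega=\{x: f(x)\in K\}$. Their algorithm projects the current iterate onto the intersection of $\Omega$, a cutting half-space, and a second half-space that remembers the previous step. The rate they obtain is $O(1/\sqrt k)$, and the second half-space contributes nothing to it.

This raises the question of what memory is worth. Solodov and Svaiter [2] project onto one cut, and Ye and He [3] onto all of them. Memory has been observed to reduce iteration counts in related schemes [4]. Yet the standard analysis [5, 6] uses only the newest cut. Under an error bound with constant $\kappa$ and a small fixed step size, it gives $O(\kappa^2\ln(1/\varepsilon))$ iterations whatever else is stored. For convex quadratic minimization, remembering one step turns a Polyak-type method into a conjugate gradient method [7]. We know of no dimension-free result showing that stored cuts improve the exponent 2 for variational inequalities.

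We answer the question for the class of methods in Definition 3.1. These use a fixed step size, project the current iterate, and may keep or combine earlier cuts in any way. The class contains the algorithm of [1] for small step sizes. On monotone problems satisfying Assumption 3.1, we prove the following.

1. If only cuts at most $\pi\kappa$ iterations old are used, the worst case remains of order $\kappa^2\ln(1/\varepsilon)$. The same is true of the memory half-space of [1] (Proposition 4.1).
2. Projecting onto the stored cuts at suitable random times reduces the expected number of iterations to $O(\kappa^{4/3}\ln(1/\varepsilon))$ (Theorem 3.1). If $\kappa$ is unknown, a factor $\ln^3\kappa$ is lost (Corollary 3.1).
3. No method in the class improves the order $\kappa^{4/3}\ln(1/\varepsilon)$, even on monotone GLCPs (Theorem 4.1).

Restarted averaging, which lies outside the class, attains order $\kappa\ln(1/\varepsilon)$ for linear programming [8]. Our algorithm is not faster than that. The point is that stored cuts alone accelerate, and that they stop exactly at the exponent $4/3$. Proposition 4.2 traces this limit to the rule of projecting the *current* iterate. The upper bound uses the familiar ergodic inequality for extragradient steps [9]. The lower bound uses a trajectory on which memory has no effect, a device also found in [10] for subspace methods in convex minimization.

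Section II contains the reformulation and the properties of projections that we need. Section III presents the algorithm and its rate, Section IV the lower bounds, and Section V the conclusions.

We write $\|\cdot\|$ for the Euclidean norm and $P_Q$ for the projection onto a closed convex set $Q$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. REFORMULATION OF THE PROBLEM GLCP

Consider the variational inequality of finding $x^*\in\Omega$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in\Omega. \tag{2.1}$$

**Proposition 2.1** Let $F$ and $\Omega$ be as in Section I. Every solution of (1.1) solves (2.1). The converse holds if $M$ has full row rank.

**Proof** Since $K$ is a convex cone, (1.1) says that $f(x^*)\in K$ and $\langle g(x^*),v-f(x^*)\rangle\ge0$ for all $v\in K$. Problem (2.1) imposes the same inequality for $v\in K\cap f(R^n)$. ∎

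From now on $\Omega$ is any polyhedron and $F:\Omega\to R^n$ is any $L$-Lipschitz map. The solution set $\Omega^*$ of (2.1) is assumed nonempty, and $d(x)=\operatorname{dist}(x,\Omega^*)$. We fix a step size $\beta>0$ with $\beta L\le1/2$. Replacing $F$ by $\beta F$, **we take $\beta=1$ and $L\le1/2$**.

We use the nonexpansiveness of projections and the standard inequalities, valid for $u\in Q$,

$$\langle x-P_Q(x),u-P_Q(x)\rangle\le0,\qquad \|P_Q(x)-u\|^2\le\|x-u\|^2-\|x-P_Q(x)\|^2. \tag{2.2}$$

The projection residue is $r(x)=x-P_\Omega(x-F(x))$, and it vanishes exactly on $\Omega^*$. The map $x\mapsto x-r(x)$ is $\frac32$-Lipschitz. Hence $r$ is $\frac52$-Lipschitz and $\|r(x)\|\le\frac52d(x)$.

**Lemma 2.1** For $x\in\Omega$, put

$$r=r(x),\quad y=x-r,\quad h=r+F(y)-F(x),\quad H=\{u\in\Omega:\langle F(y),u-y\rangle\le0\}.$$

Then $\|h\|\le\frac32\|r\|$, and

$$\langle h,u-y\rangle\le\langle F(y),u-y\rangle\qquad\forall u\in\Omega, \tag{2.3}$$

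$$\tfrac12\|r\|\le\operatorname{dist}(x,H)\le\|r\|. \tag{2.4}$$

**Proof** The vector $h-F(y)=x-F(x)-y$ is normal to $\Omega$ at $y$, which is (2.3). From $\|h-r\|\le\frac12\|r\|$ we get the bound on $\|h\|$, and also

$$2\langle h,r\rangle\ge\|h\|^2+\tfrac34\|r\|^2\ge\|h\|\|r\|.$$

For $u\in H$, (2.3) gives $\langle h,x-u\rangle\ge\langle h,r\rangle$. This proves the lower bound in (2.4). The upper bound holds because $y\in H$. ∎

## III. ALGORITHM AND CONVERGENCE RATE

Let $x^0\in\Omega\setminus\Omega^*$ be the starting point.

**Assumption 3.1** For some $\kappa\ge2$, we have $d(x)\le\kappa\|r(x)\|$ for all $x\in\Omega$ with $d(x)\le2d(x^0)$.

**Remark 3.1** If $F$ is affine, as it is for the GLCP, such a $\kappa$ always exists. Indeed, by [11, 12] there are $\kappa_0,\varepsilon_0>0$ such that $d(x)\le\kappa_0\|r(x)\|$ whenever $\|r(x)\|\le\varepsilon_0$. We may then take $\kappa=\max\{2,\kappa_0,2d(x^0)/\varepsilon_0\}$.

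For an iterate $x^k$, write $r^k=r(x^k)$, $y^k=x^k-r^k$, and

$$H_k=\{u\in\Omega:\langle F(y^k),u-y^k\rangle\le0\},\qquad D_k=H_0\cap\dots\cap H_k.$$

**Definition 3.1** A *memory projection method* is any rule, deterministic or randomized, that sets $x^{k+1}=P_{Q_k}(x^k)$ for a closed convex set $Q_k$ with

$$D_k\subseteq Q_k\subseteq H_k.$$

A step with $Q_k=H_k$ is called *plain*. For $0<\varepsilon\le\frac12$, let $N_\varepsilon$ be the first $k$ with $d(x^k)\le\varepsilon d(x^0)$.

**Remark 3.2** In the notation of [1], if $\beta\sigma\le\frac12$ and $\beta\|M^TN\|\le\frac12$, the step rule there selects $\eta_k=1$. The algorithm then uses

$$Q_k=H_k\cap\{u:\langle u-x^k,x^{k-1}-x^k\rangle\le0\}.$$

The second set contains $Q_{k-1}$ by (2.2), so this is a memory projection method.

The first estimate is the standard one.

**Proposition 3.1** Let $F$ be pseudomonotone and let Assumption 3.1 hold. Every memory projection method satisfies

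$$d(x^{k+1})^2\le d(x^k)^2-\|x^{k+1}-x^k\|^2\le\Big(1-\frac1{4\kappa^2}\Big)d(x^k)^2. \tag{3.1}$$

Its path has finite length and converges to a solution.

**Proof** Pseudomonotonicity gives $\langle F(y),y-x^*\rangle\ge0$ for $y\in\Omega$ and $x^*\in\Omega^*$. Thus $\Omega^*\subseteq D_k$, and (3.1) follows from (2.2) and (2.4). The remaining claims follow from $\|x^{k+1}-x^k\|\le d(x^k)$. ∎

Since $\Omega$ is a polyhedron, a plain step has a Lagrange multiplier $a_k$ for the cut:

$$x^{k+1}=P_\Omega(x^k-a_kF(y^k)),\qquad\langle F(y^k),x^{k+1}-y^k\rangle=0. \tag{3.2}$$

If $r^k\ne0$, then $x^k\in\Omega\setminus H_k$, so $a_k>0$ and the cut is indeed active. We take the smallest multiplier. If $r^k=0$, we take $a_k=1$, which also satisfies (3.2).

**Algorithm 3.1**

**Step 0.** Set $\ell=1000\kappa$ and $k=0$.

**Step 1.** Begin a new phase: set $k_0=k$ and $S=0$. Independently of the past, draw $\tau$ from the exponential distribution with mean $\ell$.

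**Step 2.** Set $x^{k+1}=P_{H_k}(x^k)$, $S:=S+a_k$ and $k:=k+1$. Repeat this step while $S<\tau$.

**Step 3.** Set $x^{k+1}=P_{H_{k_0}\cap\dots\cap H_k}(x^k)$ and $k:=k+1$. Go to Step 1.

**Remark 3.3** This is a memory projection method, so Proposition 3.1 applies to it. Each iteration evaluates $F$ twice. We count Step 3 as one iteration, although its projection involves all cuts of the phase. The constant 1000 has not been optimized.

To analyze a phase, we study a sequence of plain steps. Put $S_k=\sum_{j<k}a_j$.

**Lemma 3.1** Under the hypotheses of Proposition 3.1, a sequence of plain steps satisfies

$$a_k\langle F(y^k),y^k-u\rangle\le\langle x^k-x^{k+1},x^{k+1}-u\rangle\qquad\forall u\in\Omega. \tag{3.3}$$

If $d(x^k)>0$, then

$$k\le20S_{k+1}+2\ln\frac{3\kappa\,d(x^0)}{d(x^k)}. \tag{3.4}$$

**Proof** Inequality (3.3) follows from (3.2) and (2.2). For $1\le j\le k$, apply it at index $j$ with $u=x^j$. Together with (2.4), this gives

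$$\tfrac14\|r^j\|^2\le a_j\langle F(y^j),r^j\rangle.$$

By the second equation of (3.2),

$$\langle F(y^j),r^j\rangle=\langle F(y^{j-1}),y^{j-1}-y^j\rangle+\langle F(y^j)-F(y^{j-1}),r^j\rangle.$$

Since $\|x^j-x^{j-1}\|\le\|r^{j-1}\|$, we have $\|y^j-y^{j-1}\|\le\frac32\|r^{j-1}\|$ and $\|r^j\|\le\frac72\|r^{j-1}\|$. Using (2.3) for the first term, we bound the right-hand side by $(\frac94+\frac{21}8)\|r^{j-1}\|^2\le5\|r^{j-1}\|^2$. Therefore

$$20a_j\ge\frac{\|r^j\|^2}{\|r^{j-1}\|^2}\ge1+2\ln\frac{\|r^j\|}{\|r^{j-1}\|}.$$

Sum over $j$, and use $\|r^0\|\le3d(x^0)$ and $\|r^k\|\ge d(x^k)/\kappa$. ∎

**Lemma 3.2** Let $F$ be monotone and let Assumption 3.1 hold. Let $x^*\in\Omega^*$ and $w\in\Omega$ satisfy $\|w-x^*\|\le2d(x^0)$. Then there is $u\in\Omega$ with

$$\|u-x^*\|\le\|w-x^*\|,\qquad d(w)^2\le4\kappa\langle F(u),w-u\rangle.$$

**Proof** Let $u\in\Omega$ solve the strongly monotone variational inequality

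$$\langle\kappa F(u)+u-w,v-u\rangle\ge0\qquad\forall v\in\Omega.$$

Taking $v=x^*$ gives $\langle w-u,u-x^*\rangle\ge0$, and hence the first claim. Taking $v=w$ gives $\|w-u\|^2\le\kappa\langle F(u),w-u\rangle$.

Moreover $u=P_\Omega(u-F(u)+(w-u)/\kappa)$, so $\|r(u)\|\le\|w-u\|/\kappa$. Thus $d(u)\le\|w-u\|$ and $d(w)\le2\|w-u\|$. ∎

The next lemma is the main estimate. Its idea is that an error bound forces long averages of a slowly converging trajectory to cancel, whereas a trajectory that nearly obeys its old cuts cannot cancel that well.

**Lemma 3.3** Let $F$ be monotone and let Assumption 3.1 hold. Let $x^+$ be the point at which a phase started from $x^0$ ends, or its limit if it never ends. Then

$$\mathbb E\,d(x^+)^2\le(1-c\kappa^{-1/3})\,d(x^0)^2.$$

**Proof** After translating and scaling, we may assume that $0\in\Omega^*$ and $d(x^0)=\|x^0\|=1$. Let $\{x^k\}$ be the infinite sequence of plain steps from $x^0$. Then $\|x^k\|\le1$ and $\|y^k\|\le\frac32$.

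Put $t_k=S_k/\ell$, and let $x(t)$ be the piecewise linear path with $x(t_k)=x^k$. For $t\in(t_k,t_{k+1}]$, define

$$y(t)=y^k,\qquad z(t)=x^{k+1},\qquad v(t)=\operatorname{dist}(x^{k+1},D_{k+1}).$$

If $t_\infty=\lim t_k$ is finite, then for $t\ge t_\infty$ let $x(t)$, $y(t)$ and $z(t)$ equal the solution $\lim x^k$, and let $v(t)=0$. The path $x(t)$ is absolutely continuous by Proposition 3.1. By (3.3), for almost every $t$,

$$\ell\,\langle F(y(t)),y(t)-u\rangle\le-\frac12\frac d{dt}\|x(t)-u\|^2\qquad\forall u\in\Omega. \tag{3.5}$$

Define $\eta>0$ by

$$\eta^2=\int_0^\infty e^{-t}\big[1-d(z(t))^2+v(t)^2\big]\,dt.$$

Step 3 of the algorithm is applied to $z(\tau/\ell)$ and moves it by $v(\tau/\ell)$. Hence $\mathbb E\,d(x^+)^2\le1-\eta^2$ by (3.1), and it suffices to prove that $\eta\ge c\kappa^{-1/6}$.

*(a) Estimates on a bounded interval.* Fix $T>0$ and put $\delta=\eta e^{T/2}$. The function $1-d(z(t))^2$ is nonnegative and nondecreasing, so it is at most $\delta^2$ on $(0,T]$. Also, $\|x(t)\|$ is nonincreasing, by (3.5) with $u=0$. On $(0,T]$ we therefore have

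$$1-\delta^2\le d(z)^2\le\|z\|^2\le\|x\|^2\le1. \tag{3.6}$$

By (2.2),

$$\sum_{t_k<T}\|x^{k+1}-x^k\|^2\le\delta^2. \tag{3.7}$$

Since $y^k\in H_k$, we have $\|x^{k+1}-y^k\|\le\|r^k\|\le2\|x^{k+1}-x^k\|$. With the Cauchy–Schwarz inequality for the integral, we obtain

$$\|x-z\|\le\delta,\qquad\|y-z\|\le2\delta,\qquad\int_0^Tv\le\delta. \tag{3.8}$$

For $u\in\Omega^*$, the function $w\mapsto\|w-u\|^2-\|w\|^2$ is affine. By (3.6) it is at least $-\delta^2$ at each $z(t)$. So every weighted mean $\bar z$ of $z$ over $(0,T]$ satisfies

$$\|\bar z\|\le d(\bar z)+\delta. \tag{3.9}$$

Let $\phi_t(s)=\max\{0,1-|s-t-1|\}$, a probability density on $[t,t+2]$. Define

$$X(t)=\int_t^{t+1}z,\qquad Z(t)=\int\phi_t z=\int_t^{t+1}X.$$

*(b) The error bound forces cancellation.* We claim that, for $0\le t\le T-2$,

$$\|Z(t)\|\le0.004\big(\|X(t)\|+\|X(t+1)\|\big)+C\delta. \tag{3.10}$$

Put $w=\int\phi_ty$ and $b=\int\phi_t'x$. By (3.8), $\|b\|\le\|X(t)-X(t+1)\|+2\delta$. Multiply (3.5) by $\phi_t$ and integrate by parts. Monotonicity and (3.6) give

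$$\ell\langle F(u),w-u\rangle\le\frac12\int\phi_t'\|x-u\|^2\le\frac{\delta^2}2+\|b\|\|u\|\qquad\forall u\in\Omega.$$

Lemma 3.2, with $\alpha=\kappa/\ell=0.001$, now yields

$$d(w)^2\le2\alpha\delta^2+4\alpha\|b\|\|w\|.$$

By (3.8) and (3.9),

$$\|w\|\le d(w)+5\delta\le7\delta+2\alpha\|b\|+\tfrac12\|w\|.$$

Since $\|Z(t)-w\|\le2\delta$, this proves (3.10).

*(c) Averages cannot decay.* We claim that, if $T\ge\frac72$,

$$\|X(t)\|\le\|X(\tfrac52)\|+C\delta\qquad(0\le t\le\tfrac52). \tag{3.11}$$

Put $Y(t)=\int_t^{t+1}y$, and integrate (3.5) over $[t,t+1]$ with $u=Y(t)$. The left-hand side is nonnegative by monotonicity. Using (3.6), we get

$$\langle x(t+1)-x(t),Y(t)\rangle\ge-\delta^2/2.$$

Almost everywhere, $Y'(t)=y(t+1)-y(t)$ differs from $x(t+1)-x(t)$ by at most $6\delta$. Hence

$$\frac d{dt}\sqrt{\|Y\|^2+\delta^2}\ge-7\delta.$$

Integrating and using $\|X-Y\|\le2\delta$ proves (3.11).

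*(d) Old cuts limit cancellation.* Let $2\le t\le T-2$, and put

$$\zeta=Z(t-2),\qquad\omega=\|Z(t)\|+\|\zeta\|+\delta,$$

$$W(s)=\int_t^s\phi_t(z-\zeta),\qquad\mu=\max_{[t,t+2]}\|W\|.$$

Take $t\le s<s'\le t+2$. There is a point $u$ within $v(s')$ of $z(s')$ that lies in all cuts generated up to time $s'$. By (2.2), $\|z(\cdot)-u\|$ is nonincreasing on $(0,s']$. With (3.6), this gives

$$\langle z(\sigma_2)-z(\sigma_1),u\rangle\ge-\delta^2/2\qquad(0<\sigma_1\le\sigma_2\le s').$$

Integrate against $\phi_{t-2}(\sigma_1)\phi_t(\sigma_2)$ over $[t-2,t]\times[t,s]$. We obtain $\langle W(s),u\rangle\ge-\delta^2/2$, and so

$$\langle W(s),z(s')-\zeta\rangle\ge-\delta^2/2-\mu\big(v(s')+\|\zeta\|\big). \tag{3.12}$$

For any partition $t=s_0\le\dots\le s_J=t+2$, write $\Delta_i=W(s_i)-W(s_{i-1})$. Then

$$\|Z(t)-\zeta\|^2=\sum_i\|\Delta_i\|^2+2\sum_i\langle W(s_{i-1}),\Delta_i\rangle.$$

Take $s=s_{i-1}$ in (3.12), multiply by $\phi_t(s')$, and integrate over $[s_{i-1},s_i]$. Summing over $i$ and using (3.8), we find

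$$\sum_i\|\Delta_i\|^2\le\omega^2+2\mu\omega.$$

A partition whose only inner point maximizes $\|W\|$ gives $\mu^2\le\omega^2+2\mu\omega$, so $\mu\le3\omega$. Therefore every partition satisfies

$$\sum_i\|\Delta_i\|^2\le7\omega^2. \tag{3.13}$$

On $[t+\frac12,t+\frac32]$ we have $z-\zeta=W'/\phi_t$. There $1/\phi_t$ has end values 2 and total variation 2. Integration by parts gives

$$\|X(t+\tfrac12)\|\le\|\zeta\|+6\mu\le19\omega. \tag{3.14}$$

*(e) The averages are of order $\eta$.* Let $\mathcal X(s)=\max_{[0,s]}\|X\|$, so that $\mathcal X\le1$. For $s\ge\frac52$, take $T=s+2$ and combine (3.10), (3.11) and (3.14). Since $19\cdot4\cdot0.004=0.304$, we get

$$\mathcal X(s)\le0.304\,\mathcal X(s+\tfrac12)+C\eta e^{s/2}.$$

As $0.304\,e^{1/4}<1$, iterating this inequality gives $\mathcal X(3)\le C\eta$. Thus $\omega\le C\eta$ in (d) when $t=2$ and $T=4$. We keep these values from now on.

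*(f) Conclusion.* If $\omega>\frac14$, then $\eta\ge c$ and we are done. Otherwise $\delta\le\frac14$ and $\|\zeta\|\le\frac14$.

By (3.6), $z(4)$ is not a solution, so $z(4)=x^j$ for some $j$ with $t_{j-1}<4$. If $j\ge2$, inequality (3.4) with $k=j-2$ gives $j\le C\kappa$. In all cases, (3.7) shows that the path $x^0,\dots,x^j$ has length at most $C\sqrt\kappa\,\eta$.

Partition $[2,4]$ from left to right. Begin a new piece whenever $z$ jumps to a point farther than $\frac12$ from its first value on the current piece. The number of pieces is then

$$J\le1+C\sqrt\kappa\,\eta.$$

On each piece, every weighted mean of $z-\zeta$ has norm at least $\sqrt{15/16}-\frac12-\frac14>\frac15$. The $\phi_2$-masses of the pieces sum to 1. Hence (3.13) and the Cauchy–Schwarz inequality give $1/(25J)\le7\omega^2$, that is,

$$1\le C\eta^2(1+\sqrt\kappa\,\eta).$$

It follows that $\eta\ge c\kappa^{-1/6}$. ∎

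We can now state the accelerated rate.

**Theorem 3.1** Let $F$ be monotone and let Assumption 3.1 hold. For $0<\varepsilon\le\frac12$, Algorithm 3.1 satisfies

$$\mathbb E\,N_\varepsilon\le C\kappa^{4/3}\ln(1/\varepsilon).$$

**Proof** Let $R_i$ be the value of $d$ at the start of phase $i\ge0$, with $R_i=0$ after a phase that never ends. Let $\tau_i$ be the random number of phase $i$, and put $\Gamma=c\kappa^{-1/3}$.

Since $d(x^k)$ does not increase, Assumption 3.1 holds at the start of every phase. Lemma 3.3 gives $\mathbb ER_i^2\le(1-\Gamma)^iR_0^2$. By Markov's inequality, the number $\nu$ of phases with $R_i>\varepsilon R_0$ satisfies

$$\mathbb E\nu\le\sum_{i\ge0}\min\{1,\varepsilon^{-2}(1-\Gamma)^i\}\le C\Gamma^{-1}\ln(1/\varepsilon).$$

For $i<\nu$, let $n_i$ count the iterations of phase $i$ that start at a point with $d>\varepsilon R_0$. If $n_i\ge3$, the first $n_i-2$ multipliers of the phase sum to less than $\tau_i$, and we apply (3.4) with $k=n_i-3$. In all cases,

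$$n_i\le3+20\tau_i+2\ln(3\kappa)+2\ln\frac{R_i}{\max\{R_{i+1},\varepsilon R_0\}}.$$

The last terms sum to $2\ln(1/\varepsilon)$. The event $\{i<\nu\}$ is independent of $\tau_i$. Therefore

$$\mathbb EN_\varepsilon\le C\,(\mathbb E\tau+\ln\kappa)\,\Gamma^{-1}\ln(1/\varepsilon). \tag{3.15}$$

Since $\mathbb E\tau=1000\kappa$, the theorem follows. ∎

The constant $\kappa$ need not be known.

**Corollary 3.1** In Step 1, first draw an integer $j\ge1$ with probability proportional to $2^{-j}j^{-2}$, and use $\ell=1000\cdot2^j$ for that phase. Under the hypotheses of Theorem 3.1,

$$\mathbb EN_\varepsilon\le C\kappa^{4/3}\ln^3\!\kappa\,\ln(1/\varepsilon).$$

**Proof** No phase increases $d$. For $j=\lceil\log_2\kappa\rceil$, Lemma 3.3 applies with $2^j$ in place of $\kappa$. So (3.15) holds with $\Gamma=c\kappa^{-4/3}/\ln^2\kappa$ and $\mathbb E\tau\le C$. ∎

## IV. LOWER BOUNDS FOR THE CONVERGENCE RATE

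The examples in this section are GLCPs with $f(x)=x$ and $g=F$. Thus $\Omega=K$, and (1.1) is equivalent to (2.1). We begin with short memory.

**Proposition 4.1** For every $\kappa\ge2$ there is a monotone GLCP in $R^2$, with $L\le\frac12$ and satisfying Assumption 3.1, on which

$$d(x^k)=(1+\kappa^{-2})^{-k/2}d(x^0)$$

for every memory projection method with $Q_k\supseteq\bigcap_{k-\pi\kappa\le j\le k}H_j$. The same holds for the method of Remark 3.2.

**Proof** Identify $R^2$ with $\mathbb C$. Take $K=\mathbb C$ and $F(x)=\mathrm ix/\kappa$, so that $d(x)=\kappa\|r(x)\|$.

A plain step gives $y^k=(1-\mathrm i/\kappa)x^k$ and $x^{k+1}=y^k/(1+\kappa^{-2})$. It rotates $x^k$ clockwise by $\arctan(1/\kappa)\le1/\kappa$. The cut $H_j$ is the half-plane swept out by rotating the ray through $x^{j+1}$ clockwise by angles in $[0,\pi]$.

Hence the plain iterate $x^{k+1}$ lies in $H_j$ whenever $0\le k-j\le\pi\kappa$. It therefore lies in $Q_k$ and equals $P_{Q_k}(x^k)$. Along this trajectory, the second half-space in Remark 3.2 is $H_{k-1}$. ∎

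The next theorem puts no limit on the memory.

**Theorem 4.1** For every sufficiently large $\kappa$ and every integer $J\ge1$, there are a monotone GLCP with $L=\frac12$ and a point $x^0\ne0$ with the following properties.

(i) The only solution is $0$, and $\|x\|\le\kappa\|r(x)\|$ for all $x\in K$.

(ii) Every memory projection method started at $x^0$ satisfies

$$d(x^k)\ge(1-C\kappa^{-4/3})^k\,d(x^0)\qquad(0\le k\le J).$$

In particular, for $0<\varepsilon\le\frac12$ and $J$ large enough, every such method has $N_\varepsilon\ge c\kappa^{4/3}\ln(1/\varepsilon)$.

**Proof** Let $\theta>0$ be smaller than a suitable absolute constant. All $O$-terms below have absolute constants. We construct a plain trajectory that contracts by a factor $1-O(\theta^2)$ per step and never violates an old cut. We then choose the cone so that the error bound constant is $O(\theta^{-3/2})$.

*(a) A decreasing correlation function.* Let $\Psi$ be the fourfold convolution of the indicator of $[-\frac14,\frac14]$. It is even, of class $C^2$, supported on $[-1,1]$ and nonincreasing on $[0,1]$. Its Fourier transform is nonnegative.

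For a suitable $c_0>0$, the function $\psi(\omega)=-c_0\Psi'(\omega)/\omega$ is therefore a bounded probability density on $[0,1]$. Put

$$\chi(t)=\int_0^1\cos(\omega t)\psi(\omega)\,d\omega,\qquad\mu_2=\int_0^1\omega^2\psi(\omega)\,d\omega.$$

Integration by parts gives

$$\chi'(t)=-c_0t\int_0^1\Psi(\omega)\cos(\omega t)\,d\omega\le0\qquad(t\ge0).$$

Write $\chi_j=\chi(j\theta)$ and $\rho_0=1-4\theta^2$. We claim that

$$\chi_j-\rho_0\chi_{j-1}\le\chi_1-\rho_0\qquad(j\ge1). \tag{4.1}$$

This is equivalent to

$$(\chi_{j-1}-\chi_j)+4\theta^2(1-\chi_{j-1})\ge1-\chi_1,$$

and both terms on the left are nonnegative. If $j\theta\le\pi/2$, the first term suffices, because $\chi$ is concave on $[0,\pi/2]$. Otherwise $(j-1)\theta\ge1$, so $1-\chi_{j-1}\ge1-\chi(1)\ge\mu_2/4$. Then the second term suffices, because $1-\chi_1\le\mu_2\theta^2/2$.

*(b) The mapping.* The mean of a bounded random vector lies in the convex hull of its range. So there are finitely many $\omega_l\in[0,1]$ and weights $w_l>0$ that reproduce the $\psi$-integrals of:

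- the functions $\cos(j\theta\omega)$ for $0\le j\le J$;
- the function $\omega^2$;
- the indicator of $[0,\sqrt\theta]$.

Let $\mathcal V$ have one complex coordinate for each $l$, and regard it as a real Euclidean space. Put $e=(\sqrt{w_l})_l$ and $V=\operatorname{diag}(\exp(\mathrm i\theta\omega_l))$. Then $\langle e,V^je\rangle=\chi_j$ for $0\le j\le J$.

Let $\lambda_l$ be the root near zero of $1-\lambda+\lambda^2=\rho_0\exp(\mathrm i\theta\omega_l)$. Expanding the root, and taking imaginary parts in the equation, we get

$$\lambda_l=-\mathrm i\theta\omega_l+\big(4-\tfrac12\omega_l^2\big)\theta^2+O(\theta^3),\qquad|\lambda_l|\ge\tfrac12\theta\omega_l. \tag{4.2}$$

With $\Lambda=\operatorname{diag}(\lambda_l)$, define

$$F(v,\xi)=(\Lambda v,\xi/2)\qquad\text{on }\mathcal V\times R.$$

This linear map is monotone, since $\operatorname{Re}\lambda_l>0$, and its norm is $\frac12$.

Put $u=(I-\Lambda)e$ and $\hat u=u/\|u\|$. Then

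$$\rho_0Ve=e-\Lambda u=u+\Lambda^2e,\qquad\|u\|=1-(4-\mu_2)\theta^2+O(\theta^3). \tag{4.3}$$

*(c) A trajectory in a circular cone.* Let $\gamma=\sqrt{2s}\,\theta$, where $s\in[2,5]$ is still to be chosen. Let $K_0=\{(v,\xi):\xi\ge\gamma\|v\|\}$. For $v\ne0$ and $0\le\xi\le\gamma\|v\|$,

$$P_{K_0}(v,\xi)=\frac{\|v\|+\gamma\xi}{1+\gamma^2}\Big(\frac v{\|v\|},\gamma\Big), \tag{4.4}$$

and $(v,\xi)-P_{K_0}(v,\xi)$ is a nonnegative multiple of $(\gamma v/\|v\|,-1)$.

Take $x^0=(e,\gamma)$. By (4.4),

$$y^0=P_{K_0}(x^0-F(x^0))=\alpha(\hat u,\gamma),\qquad\alpha=\frac{\|u\|+\gamma^2/2}{1+\gamma^2}.$$

The vector $b=(\Lambda u,\gamma\|u\|/2)$ is a positive multiple of $F(y^0)$. By (4.3) and (4.4),

$$x^1:=P_{K_0}(x^0-b)=\rho(Ve,\gamma),\qquad\rho=\frac{\rho_0+\gamma^2(1-\|u\|/2)}{1+\gamma^2}.$$

These formulas give

$$1-9\theta^2\le\rho<1,\qquad\rho-\alpha=-\mu_2\theta^2+O(\theta^3),\qquad\frac\rho{\rho_0}-\frac\alpha{\|u\|}=O(\theta^4).$$

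By (4.3),

$$\langle b,x^1-y^0\rangle=\frac\rho{\rho_0}\langle\Lambda u,\Lambda^2e\rangle+\Big(\frac\rho{\rho_0}-\frac\alpha{\|u\|}\Big)\langle\Lambda u,u\rangle+\frac{\gamma^2\|u\|}2(\rho-\alpha).$$

Here $\langle\Lambda u,\Lambda^2e\rangle=\sum_lw_l|\lambda_l|^2(\operatorname{Re}\lambda_l-|\lambda_l|^2)$. Using (4.2), we obtain

$$\langle b,x^1-y^0\rangle=\theta^4\sum_lw_l\omega_l^2\big(4-s-\tfrac32\omega_l^2\big)+O(\theta^5).$$

The sum is at least $\mu_2/2$ for $s=2$ and at most $-\mu_2$ for $s=5$. By continuity, we can fix $s$ so that

$$\langle b,x^1-y^0\rangle=0. \tag{4.5}$$

Then the optimality conditions (3.2) hold, so $x^1$ is the plain step from $x^0$ over $K_0$.

The similarity $(v,\xi)\mapsto\rho(Vv,\xi)$ commutes with $F$ and with $P_{K_0}$. Hence the plain trajectory is

$$x^k=\rho^k(V^ke,\gamma),\qquad y^k=\alpha\rho^k(V^k\hat u,\gamma).$$

*(d) No old cut is violated.* For $1\le j\le J$,

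$$\langle b,x^j\rangle=\rho^j\big(\chi_j-\rho_0\chi_{j-1}+\gamma^2\|u\|/2\big).$$

For $j=1$ this equals $\langle b,y^0\rangle$ by (4.5), and it is nonnegative by monotonicity. So (4.1) and $\rho<1$ give $\langle b,x^j-y^0\rangle\le0$ for $1\le j\le J$. Applying the similarity, we get

$$\langle F(y^j),x^{k+1}-y^j\rangle\le0\qquad(0\le j\le k<J). \tag{4.6}$$

*(e) The polyhedral cone.* Let $\Pi$ project $\mathcal V$ onto the coordinates with $\omega_l\le\sqrt\theta$. Since $\psi$ is bounded, there is an absolute constant $C_0$ with

$$\|\Pi e\|\le C_0\theta^{1/4},\qquad\|\Pi\hat u\|\le C_0\theta^{1/4}.$$

Consider the norm

$$G_0(v)=\gamma\max\Big\{\|v\|,\frac{\|\Pi v\|}{C_0\theta^{1/4}}\Big\}.$$

It takes the value $\gamma$ at every $V^ke$ and every $V^k\hat u$.

Let $G$ be a maximum of finitely many linear functionals, each bounded above by $G_0$. Include $\gamma\langle V^ke,\cdot\rangle$ and $\gamma\langle V^k\hat u,\cdot\rangle$ for $0\le k\le J$. By compactness of the unit sphere, we can include enough others that $G\ge G_0/2$. Define

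$$K=\{(v,\xi):\xi\ge G(v)\}.$$

This polyhedral cone contains $x^k$ and $y^k$ for $k\le J$. At these points, the normal vectors $(\gamma V^ke,-1)$ and $(\gamma V^k\hat u,-1)$ used in (4.4) are also normal to $K$. So the first $J$ plain steps over $K$ are the same as those over $K_0$.

By (4.6), $x^{k+1}=P_{H_k}(x^k)$ lies in $D_k$ for $k<J$. Hence it equals $P_{Q_k}(x^k)$ for every admissible $Q_k$. All memory projection methods thus follow this trajectory, and $\|x^k\|=\rho^k\|x^0\|$.

*(f) The error bound.* For any $x\in K$, let $y=(v,\xi)$ and $h$ be as in Lemma 2.1. Write the normal vector $h-F(y)$ as $(v',-\sigma)$. It is orthogonal to $y$ and has nonpositive inner product with every point of $K$.

The cone $K$ contains $(0,1)$, and it contains $(v'',\gamma\|v''\|)$ whenever $\Pi v''=0$. Therefore

$$0\le\sigma\le\xi/2+\|h\|,\qquad\|(I-\Pi)v'\|\le\gamma\sigma.$$

Orthogonality and monotonicity give

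$$\xi^2/2\le\langle F(y),y\rangle=\langle h,y\rangle\le\|h\|\|y\|.$$

From $G_0(v)\le2\xi$ and $\gamma\ge2\theta$ we get

$$\|\Pi v\|\le C_0\theta^{-3/4}\xi.$$

On the remaining coordinates, (4.2) gives

$$\tfrac12\theta^{3/2}\|(I-\Pi)v\|\le\|(I-\Pi)\Lambda v\|\le\|h\|+\gamma\sigma.$$

Combining these estimates, we obtain

$$\|y\|\le C\theta^{-3/2}\|h\|+C\theta^{-3/4}\sqrt{\|h\|\|y\|},$$

and hence $\|y\|\le C\theta^{-3/2}\|h\|$. By Lemma 2.1,

$$\|x\|\le C_1\theta^{-3/2}\|r(x)\|$$

for an absolute constant $C_1$. Choosing $\theta=(C_1/\kappa)^{2/3}$ proves (i). Since $\rho\ge1-9\theta^2$, it also proves (ii). ∎

The cuts themselves contain enough information for the exponent 1, provided an old iterate is projected onto them. The following observation is a form of restarted averaging [8].

**Proposition 4.2** Let $F$ be monotone and let Assumption 3.1 hold. After $k\ge20000\kappa+2\ln(6\kappa)$ plain steps, the point $\hat x=P_{D_k}(x^0)$ satisfies

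$$d(\hat x)^2\le\tfrac{24}{25}\,d(x^0)^2.$$

**Proof** Normalize as in Lemma 3.3, and put $\Delta=\|x^0-\hat x\|$. By (2.2), it suffices to show that $\Delta\ge\frac15$.

Since $\hat x\in D_k$, (2.2) and (2.4) give $\|x^j-x^0\|\le2\Delta$ and $\|y^j-x^0\|\le4\Delta$ for $j\le k$. If $d(x^k)\le\frac12$, then $\Delta\ge\frac14$.

Otherwise (3.4) gives $S_{k+1}\ge\ell$, so $w=\int_0^1y$ is a convex combination of $y^0,\dots,y^k$. Integrating (3.5) and applying Lemma 3.2, we get

$$d(w)^2\le\frac{2\kappa}\ell\Big(\frac52\Big)^2<\frac1{25}.$$

Hence $4\Delta\ge\|w-x^0\|\ge\frac45$. ∎

## V. CONCLUSION

Among fixed-step methods that project the current iterate onto stored cuts, the best worst-case expected iteration count on monotone problems with a large error bound constant $\kappa$ is $\Theta(\kappa^{4/3}\ln(1/\varepsilon))$. The lower bound is attained by GLCPs over polyhedral cones. The one-step memory of [1] leaves the worst-case exponent at 2.

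The acceleration is proved only for monotone maps. For pseudomonotone maps, our algorithm has the guarantee of Proposition 3.1. We have not determined whether a deterministic rule attains the order $\kappa^{4/3}$, or where between $\kappa^{4/3}$ and $\kappa^2$ the worst case lies when all cuts are used at every step.

## REFERENCES

[1] J. Liu, L. Tang and Q. Ren, "A sub linearly convergent algorithm for generalized linear complementarity problem over a polyhedral cone," Int. J. Eng. Sci. Innov. Technol., vol. 6, no. 4, 2017.

[2] M. V. Solodov and B. F. Svaiter, "A new projection method for variational inequality problems," SIAM J. Control Optim., vol. 37, pp. 765–776, 1999.

[3] M. Ye and Y. He, "A double projection method for solving variational inequalities without monotonicity," Comput. Optim. Appl., vol. 60, pp. 141–150, 2015.

[4] E. M. Bednarczuk, A. Jezierska and K. E. Rutkowski, "Proximal primal-dual best approximation algorithm with memory," arXiv:1610.08697, 2016.

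[5] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," J. Comput. Appl. Math., vol. 60, pp. 237–252, 1995.

[6] M. V. Solodov, "Convergence rate analysis of iterative algorithms for solving variational inequality problems," Math. Program., vol. 96, pp. 513–528, 2003.

[7] B. Goujaud, A. Taylor and A. Dieuleveut, "Quadratic minimization: from conjugate gradient to an adaptive Heavy-ball method with Polyak step-sizes," arXiv:2210.06367, 2022.

[8] D. Applegate, O. Hinder, H. Lu and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," Math. Program., vol. 201, pp. 133–184, 2023.

[9] A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," SIAM J. Optim., vol. 15, pp. 229–251, 2004.

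[10] I. Kuruzov, I. Dorofeev and A. Gasnikov, "Forgetting matters: when subspace optimization accelerates without the strong convexity parameter," arXiv:2611.00727, 2026.

[11] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," Math. Program. Study, vol. 14, pp. 206–214, 1981.

[12] Z.-Q. Luo and P. Tseng, "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem," SIAM J. Optim., vol. 2, pp. 43–54, 1992.
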